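# Non-Negative Trigonometric Bases of Optimal Degree and Their Use in Density Estimation

Claude

*Autonomous unpublished manuscript*

*Slepian semi-wavelets are bandlimited and almost non-negative. We ask whether a bandlimited system can be exactly non-negative and still expand functions as efficiently as Fourier series do. On the circle, for each $\varepsilon>0$, we construct one sequence of non-negative trigonometric polynomials $t_n$, of degree at most $\lceil(1+\varepsilon)n/2\rceil$, which is a Schauder basis of $L^p$ for all $1<p<\infty$. Its first $n+1$ members span all polynomials of degree at most $(1-\varepsilon)n/2$, so the expansions have the order of best trigonometric approximation. In $L^2$ the excess $\varepsilon$ cannot be removed: every basis of non-negative polynomials satisfies $\limsup \deg t_n/n>1/2$. The associated series estimator has the minimax order of mean integrated squared error for bounded densities in Sobolev balls of any positive order, although its coefficients, and hence its values, may be negative.*

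**Keywords** Density estimation; Non-negative basis; Nyquist rate; Paley–Wiener space; Schauder basis; Semi-wavelets.

**Mathematics Subject Classification** Primary 42C40, 46B15; Secondary 42A10, 62G07.

## 1. Introduction and Notation

Probability densities are non-negative, but the functions in which they are usually expanded oscillate. Walter and Shen (2005) sought a system that would be bandlimited, positive, rapidly convergent and wavelet like. They obtained these properties from two different systems. The Slepian functions converge rapidly, but oscillate. The Slepian semi-wavelets come from a scaling function which is positive on a prescribed interval and small outside it, and whose translates form a Riesz basis of the Paley–Wiener space. The shape of this function is allowed to change with the scale.

Can one bandlimited basis be exactly non-negative and converge rapidly as well? It would have to be conditional, since $L^p$ has no unconditional basis of non-negative functions (Powell and Spaeth, 2016). The mere existence of non-negative Schauder bases is recent. It was proved for $L^1$ by Johnson and Schechtman (2015), for $L^2$ by Freeman et al. (2021), and for each $1\le p<\infty$ by Freeman et al. (2026), with basis constant arbitrarily close to 1. These bases are built for one $p$ at a time. Their elements can be made smooth by perturbation, but the theorems give no bound on the bandwidth of the $n$th element and no rate of convergence.

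Without positivity, the bandwidth question is classical. The trigonometric system has degrees $\lceil n/2\rceil$, which is the Nyquist rate. Faber (1914) showed that no basis of the continuous functions has this rate. Privalov (1987, 1990) showed that in that space $(1+\varepsilon)n/2$ is both necessary for some $\varepsilon>0$ and attainable for every $\varepsilon>0$. Lorentz and Sahakian (1994) made such bases orthogonal. We show that positivity imposes the same law in $L^2$, where the Nyquist rate is otherwise available.

### 1.1. *A Multiresolution Analysis with a Non-Negative Basis*

We work with real functions on $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal T_n$ be the space of trigonometric polynomials of degree at most $n$, and $\Pi_n$ the Fourier projection onto it. The spaces $\mathcal T_{2^m}$ are the periodic form of the Paley–Wiener multiresolution analysis. The partial sum operators of a basis $(t_n)_{n\ge0}$ are denoted by $S_n$, and $\sup_n\|S_n\|$ is its basis constant.

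**Theorem 1.** *For every $0<\varepsilon<1$ there is a sequence $(t_n)_{n\ge0}$ of non-negative trigonometric polynomials which is a Schauder basis of $L^p(\mathbb T)$ for all $1<p<\infty$ and has the following properties.*

*(i) For every $n$,*
$$\mathcal T_{\lfloor(1-\varepsilon)n/2\rfloor}\subset \operatorname{span}\{t_0,\dots,t_n\}\subset \mathcal T_{\lceil(1+\varepsilon)n/2\rceil}.\tag{1}$$
*Consequently,*
$$\|f-S_nf\|_p\le C_{p,\varepsilon}\operatorname{dist}_p\big(f,\mathcal T_{\lfloor(1-\varepsilon)n/2\rfloor}\big).\tag{2}$$

*(ii) For every $m\ge0$, $\operatorname{span}\{t_0,\dots,t_{2^{m+1}}\}=\mathcal T_{2^m}$.*

*(iii) The expansions converge unconditionally when their terms are grouped into the levels $2^m<n\le2^{m+1}$.*

**Theorem 2.** *For every $K\ge1$ there is an $\varepsilon_0(K)>0$ with the following property. Let $(t_n)$ be a Schauder basis of $L^2(\mathbb T)$ consisting of non-negative functions, with basis constant at most $K$. If $0\le\varepsilon<\varepsilon_0(K)$, then each of the two inclusions in (1) fails for infinitely many $n$. In particular, if the $t_n$ are trigonometric polynomials, then*
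$$\limsup_{n\to\infty}\frac{\deg t_n}{n}>\frac12 .$$

The construction starts from a conditional basis of non-negative vectors in a finite-dimensional space and applies a triangular correction. This outline is shared with Freeman et al. (2026). Here, however, no new dimensions may be spent on the correction, and it is not small. We make it bounded by placing most of its mass on sparse sets, and invertible by making its square vanish. The division of octaves into narrow bands follows the polynomial wavelet packets of Lorentz and Sahakian.

Theorem 1 is proved in Secs. 2 and 3, and Theorem 2 in Sec. 4. Density estimation is treated in Sec. 5.

### 1.2. *Some Properties of Trigonometric Series*

Throughout, $1<p<\infty$ and $1/p+1/p'=1$. On a circle, $|x|$ is the distance from $x$ to 0. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $\mathcal M_qf=(\mathcal M|f|^q)^{1/q}$. We use the following results (Zygmund, 1959; Fefferman and Stein, 1971).

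**(F1)** (M. Riesz; Marcinkiewicz–Zygmund.) The projections onto intervals of frequencies are uniformly bounded on $L^p$. If $u$ has frequencies $0,\dots,N-1$, then $\|u\|_p^p\asymp N^{-1}\sum_{k=0}^{N-1}|u(k/N)|^p$, uniformly in $N$.

**(F2)** (Littlewood–Paley.) The dyadic decomposition of Fourier series is unconditional in $L^p$. If each octave is cut into a bounded number of intervals, and $f_b$ are the corresponding parts of $f$, then $\|(\sum|f_b|^2)^{1/2}\|_p\le C\|f\|_p$. If $g_\nu$ has spectrum in $2^{\nu-1}\le|\xi|\le2^{\nu+1}$, then $\|\sum g_\nu\|_p\le C\|(\sum|g_\nu|^2)^{1/2}\|_p$.

**(F3)** (Fefferman–Stein.) If $1\le q<\min(p,2)$, then $\|(\sum(\mathcal M_qf_b)^2)^{1/2}\|_p\le C\|(\sum|f_b|^2)^{1/2}\|_p$.

The Fejér kernel is $F_m(y)=m^{-1}(\sin\pi my/\sin\pi y)^2$. We also write $\omega_R(y)=R^{-1}(1+|y|/R)^{-3/2}$.

## 2. Non-Negative Semi-Wavelets at a Single Scale

Fix $H\ge1$ and $N=4^H$. The integers $0,\dots,N-1$ will be called *sites*, and $\delta_k$ are the unit vectors of $\mathbb R^N$.

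The *height* $h(k)$ of a site is the largest $h\le H$ such that $2^h$ divides $k$. A *cell of order $h$* is a set $\{r4^h,\dots,(r+1)4^h-1\}$. For $1\le h\le H$, let $A_h(k)$ be the set of sites of height $h$ in the cell of order $h$ containing $k$. It has $2^{h-1}$ elements if $h<H$, and $2^H$ elements if $h=H$.

Define $P$ on $\mathbb R^N$ by letting $P\delta_k$ be the uniform probability vector on $A_{h(k)+1}(k)$, with $P\delta_k=0$ if $h(k)=H$. Since cells are nested, $P^r\delta_k$ is uniform on $A_{h(k)+r}(k)$, or is zero if $h(k)+r>H$. Put $V=(I-P)^{-1}=\sum_{r\ge0}P^r$ and
$$v_k=V\delta_k=\delta_k+\sum_{h(k)<h\le H}\frac{\mathbf 1_{A_h(k)}}{|A_h(k)|}.\tag{3}$$
These vectors are related to the dual of the tree basis of Lindenstrauss (1964). They are non-negative and have mass 1 at each height from $h(k)$ to $H$.

**Lemma 1.** *Let $Q_\kappa$ be the projection onto the coordinates $k<\kappa$. Then $\|VQ_\kappa V^{-1}\|_{\ell^p\to\ell^p}\le C_p$, uniformly in $H$ and $0\le\kappa\le N$.*

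*Proof.* We may assume $0<\kappa<N$. With $Q=Q_\kappa$, we have
$$VQV^{-1}=Q+V(PQ-QP).$$
The vector $(PQ-QP)\delta_k$ is bounded in modulus by $P\delta_k$. It vanishes unless $h(k)<H$ and the cell of order $h(k)+1$ containing $k$ also contains $\kappa$.

For $0\le h<H$, let $R_h$ be the restriction to the $2^{h+1}$ sites of height $h$ in the cell of order $h+1$ containing $\kappa$. Then
$$|V(PQ-QP)c|\le\sum_{r\ge1}\sum_h P^rR_h|c|.$$
If it is not zero, $P^rR_h|c|$ is uniform on $A_{h+r}(\kappa)$ and has mass $\|R_hc\|_1$. By Hölder's inequality its $\ell^p$ norm is at most
$$2^{(h+1)/p'}2^{-(h+r-1)/p'}\|R_hc\|_p=2^{(2-r)/p'}\|R_hc\|_p .$$
For fixed $r$, different values of $h$ give disjoint supports, both for $R_hc$ and for $P^rR_h|c|$. Hence $\|VQV^{-1}\|\le1+\sum_{r\ge1}2^{(2-r)/p'}$. ∎

We now pass to functions on the circle $\mathbb R/N\mathbb Z$. The sampling function
$$d(z)=\frac1N\sum_{j=0}^{N-1}e^{2\pi ijz/N}$$
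satisfies $|d(z)|\le\min(1,1/(2|z|))$. For $0\le j\le H$, set
$$m_j=\max(1,4^{H-j-1}),\qquad \Phi_j(z)=N^{-1}F_{m_j}(z/N).$$
This is a non-negative polynomial of integral 1 and degree less than $m_j$, and $\Phi_H=1/N$. The elementary bounds for the Fejér kernel give
$$\Phi_j(z)\ge\frac{4^{-j}}{10}\quad(|z|\le2\cdot4^j),\qquad \Phi_j(z)\le C4^{-j}(1+4^{-j}|z|)^{-2}.\tag{4}$$

**Definition 1.** Put $\gamma_h=\sum_{j=0}^h(j+1)$ and $\beta_h=\sum_{0\le j<h}\gamma_j$. For each site $k$, define
$$G_k=\sum_{j=0}^{h(k)}(j+1)\Phi_j(\cdot-k),\qquad D_k=\beta_{h(k)}\Phi_{h(k)}(\cdot-k),$$
$$g_k=\sum_l v_k(l)G_l+D_k .$$
Let $\Lambda$ be the linear map on $\mathbb R^N$ such that $\Lambda v_k=g_k$.

The terms $G_l$ make $g_k$ a majorant. The term $D_k$ gives all the $g_k$ the same integral, which will produce cancellation in $\Lambda\delta_k$.

**Lemma 2.** *For all $k$ and $z$, $\ \sum_l v_k(l)|d(z-l)|\le50\,g_k(z)$.*

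*Proof.* Call a site $l$ in the support of $v_k$ *near* if $|z-l|\le2\cdot4^{h(l)}$, and *far* otherwise.

For a near site, take the least $j\ge0$ with $|z-l|\le2\cdot4^j$. Then $j\le h(l)$, and (4) gives
$$|d(z-l)|\le4^{-j}\le10\,G_l(z).$$
Thus the near sites contribute at most $10g_k(z)$.

Suppose that there are far sites. Let $s\le H$ be the least non-negative integer with $|z-k|\le4^s$. Every $l$ in the support of $v_k$ satisfies $|l-k|<4^{h(l)}$. For a far site it follows that
$$4^{h(l)}<|z-k|<\tfrac32|z-l|.$$
Hence $h(k)\le h(l)<s$ and $|d(z-l)|\le1/|z-k|<4^{1-s}$. Since $v_k$ has mass at most 1 at each height, the far sites contribute at most $4s4^{-s}$.

On the other hand, $v_k$ has mass 1 on $A_s(k)$, and all sites of this set lie within $2\cdot4^s$ of $z$. By (4), $g_k(z)\ge(s+1)4^{-s}/10$. The far sites therefore contribute at most $40g_k(z)$. ∎

From $\delta_k=v_k-\sum_l(P\delta_k)(l)v_l$ we obtain
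$$\Lambda\delta_k=G_k+D_k-\sum_l(P\delta_k)(l)D_l .$$
Summation by parts and the identity $\beta_{h+1}=\beta_h+\gamma_h$ turn this into
$$\Lambda\delta_k=\sum_{j=0}^{h(k)}\mu_{k,j},\tag{5}$$
where, with $h=h(k)$,
$$\mu_{k,j}=\gamma_j(\Phi_j-\Phi_{j+1})(\cdot-k)\qquad(j<h),$$
$$\mu_{k,h}=\beta_{h+1}\Big(\Phi_h(\cdot-k)-\sum_l(P\delta_k)(l)\,\Phi_{h+1}(\cdot-l)\Big).$$
The last sum is absent when $h=H$, so $\mu_{k,H}$ is the constant $\beta_{H+1}/N$.

For $j<H$, the polynomial $\mu_{k,j}$ has mean zero and degree less than $4^{H-j}$. By (4) it satisfies
$$|\mu_{k,j}(z)|\le C(j+1)^34^{-j}(1+4^{-j}|z-k|)^{-2}.\tag{6}$$
It occurs in (5) only when $2^j$ divides $k$. This sparsity will outweigh the factor $(j+1)^3$.

## 3. The Basis

We first add the maps $\Lambda$ over all scales. The argument is a molecular estimate in the manner of Frazier and Jawerth (1990), with a gain from sparsity. For $c\in\mathbb R^N$, let $\tilde c$ be the function on $\mathbb T$ equal to $c(k)$ on $[k/N,(k+1)/N)$.

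**Lemma 3.** *Let $(H_b)$ be a finite sequence of positive integers in which each value occurs at most $m$ times. Let $N_b=4^{H_b}$, let $\Lambda_b$ be the corresponding maps, and let $c_b\in\mathbb R^{N_b}$. Then*
$$\Big\|\sum_b(\Lambda_bc_b)(N_b\,\cdot)\Big\|_p\le C_{p,m}\Big\|\Big(\sum_b\tilde c_b^{\,2}\Big)^{1/2}\Big\|_p .$$

*Proof.* Fix $1<q<\min(p,2)$. We first consider one value of $b$ and omit it from the notation. Put $y_k=k/N$ and
$$f_j(y)=\sum_{2^j\mid k}c(k)\mu_{k,j}(Ny),\qquad 0\le j\le H.$$
By (5), $(\Lambda c)(Ny)=\sum_jf_j(y)$.

An arc $J$ of length at least $4^j/N$ contains at most $2N|J|2^{-j}$ points $y_k$ with $2^j\mid k$. Hölder's inequality gives, for $y\in J$,
$$\frac1{N|J|}\sum_{2^j\mid k,\ y_k\in J}|c(k)|\le C2^{-j/q'}\mathcal M_q\tilde c(y).\tag{7}$$
Summing over dyadic annuli about $y$, we get
$$\frac1N\sum_{2^j\mid k}|c(k)|\,\omega_R(y-y_k)\le C2^{-j/q'}\mathcal M_q\tilde c(y),\qquad 4^j/N\le R\le1.\tag{8}$$
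For the constant $f_H$, (7) with $J=\mathbb T$ gives
$$|f_H|\le C(H+1)^32^{-H/q'}\mathcal M_q\tilde c.\tag{9}$$

Now let $j<H$. Choose smooth Littlewood–Paley kernels $\psi_\nu$, $\nu\ge0$, with spectra in $2^{\nu-1}\le|\xi|\le2^{\nu+1}$ and $\sum_\nu\hat\psi_\nu(\xi)=1$ for integers $\xi\ne0$. They can be taken to satisfy $|\psi_\nu|+R|\psi_\nu'|\le C\omega_R$, where $R=2^{-\nu}$. Put $\lambda=2(H-j)$ and $\rho=2^{-\lambda}=4^j/N$. Since $f_j$ has mean zero and degree less than $2^\lambda$,
$$f_j=\sum_{r=0}^{\lambda}\psi_{\lambda-r}*f_j .$$

Take $\nu=\lambda-r$, so that $R=2^r\rho\le1$, and write $\mu(w)=\mu_{k,j}(Nw)$. The bounds for $\psi_\nu$ imply
$$|\psi_\nu(y-w)-\psi_\nu(y-y_k)|\le C\Big(\frac{|w-y_k|}R\Big)^{1/2}\big(\omega_R(y-w)+\omega_R(y-y_k)\big),$$
while (6) implies
$$\Big(\frac{|w-y_k|}\rho\Big)^{1/2}|\mu(w)|\le C(j+1)^3N^{-1}\omega_\rho(w-y_k).$$
We have $\int\mu=0$, $\int\omega_\rho\le C$ and $\omega_R*\omega_\rho\le C\omega_R$. Therefore
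$$|\psi_\nu*\mu(y)|\le C(j+1)^32^{-r/2}N^{-1}\omega_R(y-y_k).$$
Together with (8), this gives
$$|\psi_{\lambda-r}*f_j|\le C(j+1)^32^{-j/q'}2^{-r/2}\mathcal M_q\tilde c.\tag{10}$$

Restore the index $b$ and fix $j$ and $r$. Each value of $\nu=2(H_b-j)-r$ occurs for at most $m$ indices $b$. By (F2), (10) and (F3), the sum over $b$ of the corresponding pieces has norm at most
$$C_{p,m}(j+1)^32^{-j/q'}2^{-r/2}\Big\|\Big(\sum_b\tilde c_b^{\,2}\Big)^{1/2}\Big\|_p.$$
This is summable in $j$ and $r$. The terms (9) are handled by the triangle inequality and (F3), since $\sum_b(H_b+1)^32^{-H_b/q'}\le C_{q}m$. ∎

*Proof of Theorem 1.* Constants may now depend on $p$ and $\varepsilon$.

**Step 1: the bands.** Choose an integer $\ell\ge1$ with $2\cdot4^{-\ell}\le\varepsilon$. For each $m\ge\ell+1$, cut $(4^m,4^{m+1}]$ into $6\cdot4^{\ell-1}$ intervals of length $2\cdot4^{m-\ell}$. Their endpoints are even integers $a_0<a_1<\cdots$, and
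$$a_{b+1}=a_b+2N_b\le(1+\varepsilon)a_b,\qquad N_b=4^{H_b}.$$
Each value of $H_b$ occurs $6\cdot4^{\ell-1}$ times, and every power of 2 from $a_0$ on is an endpoint.

Let $W_b$ be the space of real polynomials with frequencies $a_b<|\xi|\le a_{b+1}$. Write $a=a_b$ and $N=N_b$. Separating odd and even frequencies, we can write each $f\in W_b$ uniquely as
$$f(x)=\operatorname{Re}\big(e^{2\pi i(a+1)x}u_1(2x)+e^{2\pi i(a+2)x}u_2(2x)\big),$$
where $u_1,u_2$ have frequencies $0,\dots,N-1$. Each satisfies $u_i(y)=\sum_ku_i(k/N)d(Ny-k)$. Thus $W_b$ has a basis of four families $e_k^0,\dots,e_k^3$, defined by
$$e_k^0+ie_k^1=e^{2\pi i(a+1)x}d(2Nx-k),\qquad e_k^2+ie_k^3=e^{2\pi i(a+2)x}d(2Nx-k).$$
The odd-frequency part of $f$ is $(f(x)-f(x+\frac12))/2$. Hence (F1) gives
$$\Big\|\sum_{\sigma,k}c^\sigma(k)e_k^\sigma\Big\|_p\asymp N^{-1/p}\sum_{\sigma=0}^3\|c^\sigma\|_{\ell^p},\tag{11}$$
uniformly in $b$.

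**Step 2: a conditional basis.** In $W_b$ put $w_k^\sigma=\sum_lv_k(l)e_l^\sigma$. List the four families
$$(w_k^0)_k,\qquad(w_k^1+w_k^0)_k,\qquad(w_k^2+w_k^0)_k,\qquad(w_k^3+w_k^0)_k\tag{12}$$
one after another, each in order of increasing $k$.

For the function in (11), the coefficients with respect to (12) are
$$V^{-1}(c^0-c^1-c^2-c^3),\quad V^{-1}c^1,\quad V^{-1}c^2,\quad V^{-1}c^3 .$$
The coordinate vectors of any partial sum, with respect to the $e_k^\sigma$, are therefore sums of boundedly many vectors $\pm VQ_\kappa V^{-1}c^\sigma$. By Lemma 1 and (11), the systems (12) have uniformly bounded basis constants.

Let $(w_n)_{n\ge0}$ begin with
$$1,\ 1+\cos2\pi x,\ 1+\sin2\pi x,\ \dots,\ 1+\cos2\pi a_0x,\ 1+\sin 2\pi a_0x,$$
and continue with the systems (12) for $b=0,1,\dots$. Its span is dense. At the ends of the bands its partial sum operators are the $\Pi_{a_b}$, which are uniformly bounded by (F1). Hence $(w_n)$ is a basis of $L^p$.

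**Step 3: the correction.** For a trigonometric polynomial $f$, let $c_b^0$ be the vector of coefficients of the family $e^0$ in its $W_b$ component. Define
$$Lf(x)=100\sum_b(\Lambda_bc_b^0)(2N_bx).$$

We claim that $L$ is bounded on $L^p$. Let $u_{1,b}$ be the function $u_1$ of this component, so that $c_b^0(k)=\operatorname{Re}u_{1,b}(k/N_b)$. The polynomial $u_{1,b}$ is reproduced by the kernel $2F_{2N_b}-F_{N_b}$, whose modulus is at most $C\omega_{1/N_b}$. It follows that $|\tilde c_b^0|\le C\mathcal Mu_{1,b}$.

Moreover, $|u_{1,b}(2x)|$ is twice the modulus of the projection of the odd-frequency part of $f$ onto $(a_b,a_{b+1}]$. The map $x\mapsto2x$ preserves measure on $\mathbb T$. Lemma 3, (F3) and (F2) now give
$$\|Lf\|_p\le C\Big\|\Big(\sum_b|u_{1,b}|^2\Big)^{1/2}\Big\|_p\le C\|f\|_p .$$
Thus $L$ extends boundedly to $L^p$.

The function $Lf$ depends only on the odd frequencies of $f$, and it has only even frequencies. Therefore $L^2=0$, and $T=I+L$ is an automorphism of $L^p$ with inverse $I-L$.

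The polynomials in the range of $\Lambda_b$ have degree less than $N_b/4$. Hence $LW_b\subset\mathcal T_{a_b}$, while $L\mathcal T_{a_0}=0$. It follows that
$$T\mathcal T_{a_b}=\mathcal T_{a_b}\qquad\text{for every }b.\tag{13}$$

**Step 4: positivity and degrees.** Put $t_n=Tw_n$. This is a basis of every $L^p$, and its definition does not involve $p$.

For $n\le2a_0$ we have $t_n=w_n\ge0$. Every other $t_n$ has one of the forms
$$w_k^0(x)+100g_k(2Nx),\qquad w_k^\sigma(x)+w_k^0(x)+100g_k(2Nx).$$
By Lemma 2,
$$|w_k^\sigma(x)|\le\sum_lv_k(l)|d(2Nx-l)|\le50g_k(2Nx)\qquad(0\le\sigma\le3).$$
Hence $t_n\ge0$.

If $2a_b<n\le2a_{b+1}$, then by (13) the span of $t_0,\dots,t_n$ lies between $\mathcal T_{a_b}$ and $\mathcal T_{a_{b+1}}$. Here
$$a_{b+1}\le(1+\varepsilon)\frac n2,\qquad a_b\ge\frac n{2(1+\varepsilon)}\ge(1-\varepsilon)\frac n2 .$$
This proves (1), which is obvious for $n\le2a_0$. Since $S_n$ fixes the left-hand space in (1), inequality (2) follows.

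Part (ii) follows from (13) and the choice of the initial functions. Apart from finitely many of them, the levels in (iii) are the images under $T$ of the dyadic Fourier blocks. Thus (iii) follows from (F2). ∎

## 4. The Need for Oversampling

The idea of Theorem 2 is as follows. At the Nyquist rate, most basis functions must have substantial energy in a narrow band of high frequencies. A non-negative function then has comparable energy in an equally narrow band about zero. Too many basis functions would thus lean toward one small subspace.

For a Riesz basis this would be an immediate contradiction. For a Schauder basis we need the next lemma. It is a matrix version of the reverse Hölder inequality for the weights of Helson and Szegő (1960). For rank one, estimates of this type go back to Gurariĭ and Gurariĭ (1971) and James (1972). A Helson–Szegő theorem for operator algebras is given by Labuschagne and Xu (2013).

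We use the distance formula of Arveson (1975): the operator norm distance of a square matrix $\Theta$ from the upper triangular matrices is $\max_j\|(I-Q_j)\Theta Q_j\|$, where $Q_j$ projects onto the first $j$ coordinates.

**Lemma 4.** *Let $x_1,\dots,x_n$ be unit vectors in a Hilbert space, forming a basic sequence with constant at most $K$. If $E$ is an orthogonal projection of rank at most $k$, where $1\le k\le n$, then*
$$\sum_{i=1}^n\|Ex_i\|^2\le10K^2\,n\,(k/n)^{1/(8K^4)} .$$

*Proof.* Let $\Gamma$ be the Gram matrix. The left side is at most the sum of the $k$ largest eigenvalues of $\Gamma$, so we estimate that sum.

Put $\rho=(1-K^{-2})^{1/2}$, so that $1-\rho\ge1/(2K^2)$. The basis inequality gives $|\langle x,y\rangle|\le\rho\|x\|\|y\|$ whenever $x$ lies in the span of the first $j$ vectors and $y$ in the span of the others.

Write $\Gamma=U^*U=Y^*Y$, with $U$ upper triangular and $Y$ lower triangular, and set $\Theta=YU^{-1}$. If $a=Q_ja$ and $b=(I-Q_j)b$, then $U^{-1}a$ and $Y^{-1}b$ are supported on the first $j$ and the last $n-j$ coordinates, respectively. Hence
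$$|\langle\Theta a,b\rangle|=|\langle\Gamma U^{-1}a,Y^{-1}b\rangle|\le\rho\|a\|\|b\|.$$
Arveson's formula provides an upper triangular $\Theta'$ with $\|\Theta-\Theta'\|\le\rho$. The matrix $M=Y^*\Theta'U$ is upper triangular, and
$$|\langle(M-\Gamma)a,a\rangle|\le\rho\langle\Gamma a,a\rangle\qquad(a\in\mathbb C^n).$$
Write $M=R+iJ$ with $R,J$ Hermitian. Then $|M_{ii}-1|\le\rho$, and
$$\frac{\Gamma}{2K^2}\le R\le2\Gamma,\qquad J=R^{1/2}ZR^{1/2},\quad Z=Z^*,\quad\|Z\|\le2K^2.\tag{14}$$

For $t>0$ let $\varphi(t)=\operatorname{tr}R^2(R+t)^{-1}$. Since $M$ is triangular,
$$|\operatorname{tr}M^2(M+t)^{-1}|=\Big|\sum_i\frac{M_{ii}^2}{M_{ii}+t}\Big|\le\frac{4n}t .$$
Apply the identity $x^2/(x+t)=x-t+t^2/(x+t)$ to both $R$ and $M$, and subtract. This gives
$$\varphi(t)\le\frac{4n}t+t^2\operatorname{tr}\big[(R+t)^{-1}-\operatorname{Re}(M+t)^{-1}\big].\tag{15}$$

Put $A=R^{1/2}(R+t)^{-1/2}$ and $X=AZA$. Then
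$$M+t=(R+t)^{1/2}(I+iX)(R+t)^{1/2},$$
so the matrix in brackets in (15) equals
$$(R+t)^{-1/2}X^2(I+X^2)^{-1}(R+t)^{-1/2}.$$
Its trace is at most
$$t^{-1}\operatorname{tr}X^2\le4K^4t^{-1}\operatorname{tr}A^4=-4K^4t^{-1}\varphi'(t).$$
With $\delta=1/(4K^4)$, inequality (15) therefore yields
$$(t^\delta\varphi(t))'\le4\delta n\,t^{\delta-2}.$$
Since $\varphi(1)\le\operatorname{tr}R\le2n$ and $\delta\le1/4$, integration gives $\varphi(t)\le4nt^{-\delta}$ for $t\ge1$.

Each eigenvalue $\lambda$ of $R$ satisfies $\lambda\le t+\lambda^2/(\lambda+t)$. The sum of the $k$ largest is thus at most $kt+4nt^{-\delta}$. For $t=(n/k)^{1/2}$ this is at most $5n(k/n)^{\delta/2}$. The lemma follows from $\Gamma\le2K^2R$. ∎

*Proof of Theorem 2.* Normalize so that $\|t_i\|_2=1$. Let $\Omega_n$ be the orthogonal projection onto $\operatorname{span}\{t_0,\dots,t_{2n}\}$. It has the same rank as $\Pi_n$, so
$$\theta_n:=\tfrac12\|\Omega_n-\Pi_n\|_{HS}^2=\operatorname{tr}\Pi_n(I-\Omega_n)=\operatorname{tr}\Omega_n(I-\Pi_n),$$
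where $HS$ denotes the Hilbert–Schmidt norm. Either inclusion in (1), at the index $2n$, implies $\theta_n\le2\varepsilon n+2$. It is therefore enough to bound $\limsup\theta_n/n$ from below in terms of $K$.

Suppose that $\theta_n\le\eta n$ for all large $n$. Fix an integer $J\ge2$ and let $k$ be large. For each $n=Jk,(J+1)k,\dots,(2J-1)k$, put
$$\Delta=\Pi_{n+k}-\Pi_n,\qquad\Delta'=\Omega_{n+k}-\Omega_n.$$
By the triangle inequality, $\|\Delta-\Delta'\|_{HS}^2\le16\eta Jk$.

Let $(o_i)$ be the Gram–Schmidt orthonormalization of $(t_i)$. Since $\|S_i-S_{i-1}\|\le2K$, we have
$$\langle t_i,o_i\rangle=\operatorname{dist}_2(t_i,\operatorname{span}\{t_0,\dots,t_{i-1}\})\ge\frac1{2K}.$$
For $2n<i\le2n+2k$ we also have $\Delta'o_i=o_i$. Hence
$$\frac1{2K}\le\|\Delta t_i\|_2+\|(\Delta'-\Delta)o_i\|_2 .$$
Squaring and summing over these $2k$ indices gives
$$\sum_i\|\Delta t_i\|_2^2\ge\frac k{4K^2}-16\eta Jk.\tag{16}$$

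We now use positivity, through a classical device of Wiener. If $t\ge0$ is in $L^2$, its autocorrelation $r$ is non-negative and $\hat r=|\hat t|^2$. For every integer $\xi_0$,
$$\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)|\hat t(\xi_0+j)|^2=\int F_k(x)r(x)e^{-2\pi i\xi_0x}dx\le\int F_kr\le\|\Pi_{k-1}t\|_2^2 .$$
Take $\xi_0=n+\lceil k/2\rceil$. The weights on the band $(n,n+k]$ are then at least $1/2$. Including the negative frequencies, we obtain
$$\|\Delta t\|_2^2\le4\|\Pi_{k-1}t\|_2^2.\tag{17}$$

Sum (16) over the $J$ bands and use (17). Then apply Lemma 4 to the $2Jk$ vectors involved and to the projection $\Pi_{k-1}$, whose rank is less than $2k$. The result is
$$\frac J4\Big(\frac k{4K^2}-16\eta Jk\Big)\le20K^2Jk\,J^{-1/(8K^4)} .$$
Choose $J=\lceil(640K^4)^{8K^4}\rceil$. It follows that $\eta\ge1/(128K^2J)$. The theorem holds with $\varepsilon_0(K)=1/(256K^2J)$. ∎

We also record why the Slepian Riesz basis could not have been made exactly non-negative, even at one scale. The Paley–Wiener space $B_\pi$ consists of the functions in $L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$.

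**Proposition 1.** *The space $B_\pi$ has no frame, and hence no Riesz basis, consisting of non-negative functions.*

*Proof.* Suppose that $(f_i)$ is such a frame, with bounds $A$ and $B$. For small $\eta>0$ choose $h\ge0$ with $\|h\|_2=1$ and spectrum in $[-\eta,\eta]$; a dilated Fejér kernel on the line will do. Put
$$r(\xi)=\sum_i\Big|\int h(x)f_i(x)e^{-i\xi x}dx\Big|^2 .$$
The frame inequalities give $r(0)\le B$ and $r\ge A$ on $[-\pi+\eta,\pi-\eta]$. Also $r=0$ on $[\pi+\eta,\infty)$.

The function $r$ is the Fourier transform of the sum of the autocorrelations of the $hf_i$. This sum is non-negative, so its $L^1$ norm is $r(0)$. Hardy's inequality states that $\int_0^\infty|\hat g(s)|\,ds/s\le C\|g\|_1$ when $\hat g$ vanishes on the negative axis. After a modulation and a reflection, it gives
$$A\log\frac\pi\eta\le\int_0^\infty r(\pi+\eta-s)\frac{ds}s\le CB.$$
This is impossible as $\eta\to0$. ∎

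## 5. Density Estimation with the Non-Negative Basis

Take the basis of Theorem 1 with $\varepsilon=1/2$. Let $K$ be its basis constant in $L^2$, and let $t_i^*\in L^2$ be the dual functions.

**Definition 2.** For an i.i.d. sample $X_1,\dots,X_n$ from a bounded density $f$ on $\mathbb T$, the series estimator with $m+1$ terms is
$$\bar f_m=\sum_{i=0}^m\Big(\frac1n\sum_{l=1}^nt_i^*(X_l)\Big)t_i .$$

Its mean is $S_mf$. The operator $S_m$ has rank $m+1$ and norm at most $K$, so
$$\mathbb E\|\bar f_m-S_mf\|_2^2\le\frac1n\int\Big\|\sum_{i=0}^mt_i^*(x)t_i\Big\|_2^2f(x)\,dx\le\frac{\|f\|_\infty}n\|S_m\|_{HS}^2\le K^2\|f\|_\infty\frac{m+1}n .$$
If $f$ belongs to the periodic Sobolev space $H^s$, then (2) bounds the bias by $C_sm^{-s}\|f\|_{H^s}$. Balancing the two terms proves the following.

**Proposition 2.** *Let $s>0$ and $m=\lceil n^{1/(2s+1)}\rceil$. Uniformly over densities on $\mathbb T$ with $\|f\|_\infty+\|f\|_{H^s}\le B$,*
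$$\mathbb E\|\bar f_m-f\|_2^2\le C_{s,B}\,n^{-2s/(2s+1)} .$$

This is the classical minimax order (see Tsybakov, 2009), and the same basis serves for every $s$. The estimator is a signed combination of non-negative functions, and it need not itself be non-negative. Some such limitation is unavoidable for linear projections: by Korovkin's theorem, a positive operator reproducing $\mathcal T_1$ reproduces every continuous function. Taking the positive part of $\bar f_m$ can only reduce its error.

## 6. Examples

**Example 1.** Let $H=2$, so that $N=16$. The odd sites have height 0, the sites $2,6,10,14$ have height 1, and $0,4,8,12$ have height 2. Then
$$v_0=\delta_0,\qquad v_2=\delta_2+\tfrac14(\delta_0+\delta_4+\delta_8+\delta_{12}),\qquad v_1=\delta_1+v_2 .$$
Here $(\gamma_0,\gamma_1,\gamma_2)=(1,3,6)$ and $(\beta_0,\beta_1,\beta_2)=(0,1,4)$. The integrals of $g_0$, $g_2$ and $g_1$ are $6+4$, $3+6+1$ and $1+3+6$. They are equal, so $\Lambda\delta_1=g_1-g_2$ has mean zero although both terms are non-negative.

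**Example 2.** The system $1,\ 1+\cos2\pi x,\ 1+\sin2\pi x,\dots$ is non-negative and has exactly the Nyquist degrees. It is not a basis of $L^2$, because the averages $m^{-1}\sum_{j=1}^m(1+\cos2\pi jx)$ converge to its first element. Theorem 2 shows that no other choice of non-negative polynomials with these degrees is a basis either.

## 7. Conclusions

On the circle, exact non-negativity of a basis is compatible with finite bandwidth, with the usual multiresolution spaces, and with the best order of approximation in every $L^p$, $1<p<\infty$. Whole levels of the expansion may be shrunk or discarded stably. As with the Slepian semi-wavelets, the shapes of the basis functions depend on the scale; here they also depend on the position.

There are two costs. The basis is conditional, as every non-negative basis must be. Its degrees also exceed the Nyquist rate by a fixed proportion, which can be made arbitrarily small but in $L^2$ cannot be made to vanish. We have not determined whether this excess is necessary for a basis of a single $L^p$ with $p\ne2$, or how the best basis constant grows as $\varepsilon\to0$.

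## References

Arveson, W. (1975). Interpolation problems in nest algebras. *J. Funct. Anal.* 20:208–233.

Faber, G. (1914). Über die interpolatorische Darstellung stetiger Funktionen. *Jahresber. Deutsch. Math.-Verein.* 23:192–210.

Fefferman, C., Stein, E. M. (1971). Some maximal inequalities. *Amer. J. Math.* 93:107–115.

Frazier, M., Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* 93:34–170.

Freeman, D., Liehr, L., Taylor, M. A. (2026). Structured coordinate systems in $L^p(\mathbb R)$. arXiv:2610.18709.

Freeman, D., Powell, A. M., Taylor, M. A. (2021). A Schauder basis for $L_2$ consisting of non-negative functions. *Math. Ann.* 381:181–208.

Gurariĭ, V. I., Gurariĭ, N. I. (1971). Bases in uniformly convex and uniformly smooth Banach spaces. *Izv. Akad. Nauk SSSR Ser. Mat.* 35:210–215.

Helson, H., Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* 51:107–138.

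James, R. C. (1972). Super-reflexive spaces with bases. *Pacific J. Math.* 41:409–419.

Johnson, W. B., Schechtman, G. (2015). A Schauder basis for $L_1(0,\infty)$ consisting of non-negative functions. *Illinois J. Math.* 59:337–344.

Labuschagne, L. E., Xu, Q. (2013). A Helson–Szegő theorem for subdiagonal subalgebras with applications to Toeplitz operators. arXiv:1301.6863.

Lindenstrauss, J. (1964). On a certain subspace of $\ell_1$. *Bull. Acad. Polon. Sci.* 12:539–542.

Lorentz, R. A., Sahakian, A. A. (1994). Orthogonal trigonometric Schauder bases of optimal degree for $C(0,2\pi)$. *J. Fourier Anal. Appl.* 1:103–112.

Powell, A. M., Spaeth, A. H. (2016). Nonnegativity constraints for structured complete systems. *Trans. Amer. Math. Soc.* 368:5783–5806.

Privalov, A. A. (1987). Growth of the degrees of polynomial bases and approximation of trigonometric projectors. *Mat. Zametki* 42:207–214.

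Privalov, A. A. (1990). Growth of the degrees of polynomial bases. *Mat. Zametki* 48(4):69–78.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Walter, G. G., Shen, X. (2005). Wavelet like behavior of Slepian functions and their use in density estimation. *Commun. Statist. Theory Methods* 34:687–711.

Zygmund, A. (1959). *Trigonometric Series*. 2nd ed. Cambridge: Cambridge University Press.
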